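# Tight Seeding Budgets for Age of Information Diffusion on Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** A viral marketing platform keeps users up to date by seeding one user of a social network in each round. Li and Duan showed that minimizing the resulting peak or average age of information (AoI) is NP-hard, and gave algorithms whose ratios on general networks grow with the diameter. We ask how many seeds per round a polynomial-time algorithm needs in order to compete with the best one-seed schedule. We work on connected undirected networks with $n$ users and unit link delays, and our lower bounds assume $\mathrm P\ne\mathrm{NP}$. For the peak AoI we determine the tradeoff to leading order: for every fixed $c\in[1,2)$, coming within a factor $c$ of the optimum takes $(2/c-1)\ln n$ seeds per round. For the average AoI, two seeds per round match the optimum up to an additive error that vanishes as the horizon grows, provided the initial age is small relative to the horizon. Four seeds do so for every initial age. Neither constant can be lowered, even fractionally. In particular, with one seed per round it is NP-hard to approximate the peak AoI within $2-\varepsilon$ or the average AoI within $1.145$.

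**Index Terms—** Age of information, social network, multi-stage seeding, resource augmentation, hardness of approximation.

## I. Introduction

A platform that promotes products through word of mouth must recruit seed users again and again, because each promotion is soon superseded. Li and Duan [1] modeled this process and measured its quality by the age of information (AoI) [2]. They proved that the peak and the average AoI are NP-hard to minimize, gave an approximation algorithm for each, and experimented with several seeds per round. Their hardness proofs let the seeding gap tend to zero and exclude only exact algorithms. They do not tell us how far the algorithms can be improved, or how many extra seeds would make up for the platform's limited computation. We study both questions through resource augmentation [3]: the algorithm may use $K$ seeds per round, while the optimum uses one.

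The closest one-time problem is graph burning [4], also studied with several sources per round [5]. It has a $2.314$-approximation [6], [7]. It is hard to approximate within $5/3-\varepsilon$ [6], and within $2-\varepsilon$ when edges have lengths [7]. In the related $k$-center problem [8], a radius factor below two needs about $\ln n$ times as many centers, whatever that factor is, by the hardness of set cover [9]–[11]. Repeated seeding behaves differently, because an algorithm can trade waiting time against propagation time.

For average objectives, stationary random scheduling loses a factor of two in single-hop broadcasting [12]. Feige, Lovász and Tetali [13] established the thresholds two and four for min-sum set cover on regular uniform and general instances, and Bansal et al. [14] obtained the factor four by rounding a linear program. Our average AoI results build on these ideas. The additional difficulty is that extra seeds do not speed up propagation, so the rounding must lose nothing on distances.

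Our main contributions are as follows.

- *A Sharp Tradeoff for the Peak AoI.* For fixed $c\in[1,2)$ and $\varepsilon>0$, a deterministic algorithm achieves ratio $c$ with $(2/c-1+\varepsilon)\ln n+O(1)$ seeds per round, for every initial age, seeding gap and horizon (Theorem IV.1). Doing so with $(2/c-1-\varepsilon)\ln n$ seeds is NP-hard (Theorem IV.4). The lower bound uses a new network in which a seed may split its influence among several sets of a covering instance but gains nothing by doing so.
- *Two Sharp Constants for the Average AoI.* Let $A_0$ be the initial age, $\Delta$ the seeding gap and $T$ the horizon. Two seeds per round match the optimum up to $(A_0n+\Delta n^2)/T$, and four match it up to $2\Delta n^2/T$ (Theorem V.1). With any fixed smaller rate, a constant-factor loss is unavoidable unless $\mathrm P=\mathrm{NP}$ (Theorem V.6).
- *Inapproximability in the Original Model.* With one seed per round and $\Delta=A_0=1$, the same theorems exclude the ratios $2-\varepsilon$ for the peak and $1.145$ for the average.

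Section II states the model. Section III expresses both objectives through delays and presents the covering problems that we reduce from. Sections IV and V treat the peak and the average AoI, and Section VI concludes. Two technical proofs are in the Appendix.

## II. System Model and Problem Statement

We use the model of [1], with rounds numbered from zero. The network $G=(V,E)$ is connected and undirected, with $n\ge2$ users. We write $dist$ for hop distance and $B(v,r)=\{s:dist(s,v)\le r\}$. The parameters $A_0$, $\Delta$ and $T>\Delta$ are positive integers. Round $i\in\{0,\dots,k-1\}$ takes place at time $t_i=1+i\Delta$, where $k=\lceil T/\Delta\rceil$.

A schedule selects a set $S_i$ of seeds in round $i$, and users may be selected repeatedly. These seeds receive a new promotion of age one, which travels one hop per unit time. Each user keeps the freshest promotion it has received, so
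$$A(v,t)=\min\Big(\{A_0+t\}\cup\{1+t-t_j:\ t_j+dist(s,v)\le t\text{ for some }s\in S_j\}\Big).$$

**Objective 1** *(Peak AoI)*: minimize $A^{\rm peak}=\max_v\sup_{0\le t\le T}A(v,t)$.

**Objective 2** *(Average AoI)*: minimize $A^{\rm avg}=\frac1{nT}\sum_v\int_0^TA(v,t)\,dt$.

**Definition II.1 (Budget).** A schedule has *budget* $K\ge1$ if every $r$ consecutive rounds contain at most $\lceil Kr\rceil$ seeds.

For integer $K$, this means at most $K$ seeds per round. The benchmarks $A^{\rm peak}_{\rm OPT}$ and $A^{\rm avg}_{\rm OPT}$ always refer to budget one, with one seed in every round. An algorithm has *ratio* $c$ if its objective value is always at most $c$ times the benchmark. Polynomial time means polynomial in $n$, the number $k$ of rounds to be output, and the bit lengths of $A_0$ and $\Delta$.

## III. AoI Tracing and Hard Covering Problems

### A. Both Objectives in Terms of Delays

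The time that $v$ waits, from round $i$, for promotion $i$ or a later one is
$$D_i(v)=\min\{(j-i)\Delta+dist(s,v):\ j\ge i,\ s\in S_j\}.$$
Put $\hat D_i(v)=\min\{D_i(v),T-t_i\}$ and $\bar D_i=\frac1n\sum_v\hat D_i(v)$. Seeds placed after time $T$ do not affect $\hat D_i$, so we may build schedules that run past the horizon and then cut them. Let $a_0=A_0+1$, and $a_i=\Delta+1$ for $i\ge1$.

**Lemma III.1.** *Every schedule satisfies*
$$A^{\rm peak}=\max_{v,i}\big(a_i+\hat D_i(v)\big),\qquad A^{\rm avg}=C+\frac1T\Big(A_0\bar D_0+\Delta\sum_{i\ge1}\bar D_i\Big),\tag{1}$$
*where $C$ is independent of the schedule and $0\le C\le A_0/T+\Delta+1$.*

*Proof.* The times $t_i+D_i(v)$ are nondecreasing in $i$, and
$$A(v,t)=A_0+t-\sum_i(a_i-1)\mathbf 1[t_i+D_i(v)\le t].$$
Integration gives the second formula, with $C$ the average age when all delays are zero. For $t<t_i+D_i(v)$ we have $A(v,t)\ge a_i+t-t_i$, with equality when $i$ is the first such round. If there is no such round, then $A(v,t)\le\Delta<a_1$. This gives the first formula. ∎

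### B. Two Gap Problems

Consider $m$ sets that together cover $N$ elements, and an integer $\kappa\le m$. The instance is a *yes-instance* if $\kappa$ of the sets cover all elements. We may assume that $\kappa$ exceeds any given constant, since otherwise exhaustive search applies.

The first lemma is the hardness of set cover [9]–[11], with the number of sets kept small. It follows from the known reduction. Because we need this extra property, Appendix A gives the proof.

**Lemma III.2.** *Fix $\eta\in(0,1)$. Given an instance and a number $\Lambda$ with $\ln N\le\Lambda\le\kappa$ and $\ln m\le\eta\Lambda$, it is NP-hard to distinguish yes-instances from instances in which every cover has more than $(1-\eta)\kappa\Lambda$ sets.*

**Lemma III.3 ([9], [13]).** *Fix $\eta>0$. It is NP-hard to distinguish yes-instances from instances in which, for every $x$, any $x$ sets leave at least a fraction $e^{-x/\kappa}-\eta$ of the elements uncovered.*

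The version in [13] has the bound $(1-1/\kappa)^x-\eta$ for $x\le\beta\kappa$, for any fixed $\beta$ and $\eta$. Taking $\beta$ and $\kappa$ large and decreasing $\eta$ gives the form above.

## IV. Peak AoI Minimization

Suppose an optimal schedule with peak $P$ serves a user from distance $r$. It then has about $P-r$ time to place a suitable seed, while a $c$-approximation has $cP-r$. If $2r<cP$, users who share a seed can serve one another, and clustering suffices. Otherwise the extra time reduces the $\ln n$ cost of random covering by the factor $(P-r)/(cP-r)$, which is at most $2/c-1$. We turn this calculation into an algorithm and then show that it cannot be improved.

### A. Stretched Seeding

**Theorem IV.1.** *Fix $c\in[1,2)$ and $\varepsilon>0$. A deterministic polynomial-time algorithm with budget $(2/c-1+\varepsilon)\ln n+O(1)$ achieves $A^{\rm peak}\le cA^{\rm peak}_{\rm OPT}$ on every instance. The $O(1)$ term depends only on $c$ and $\varepsilon$.*

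We may take $c$ rational. Choose a small rational $\eta\in(0,1/2)$. If $c=1$, put $c'=1$. Otherwise require $\eta<c-1$ and put $c'=c-\eta$. Define
$$\sigma_0=\frac{c'}{2-c'},\quad W=\Big\lceil\frac{2\sigma_0}\eta\Big\rceil,\quad M=\Big\lceil\frac{\ln n}{1-\eta}\Big\rceil,\quad K_0=\Big\lceil\frac M{\sigma_0}\Big\rceil,\quad\sigma=\frac M{K_0}\in[1,\sigma_0].$$

For a target $P$, put $R_l=P-a_l$ and call round $l$ *active* if $T-t_l>R_l$. By (1), the peak is at most $P$ exactly when $D_l(v)\le R_l$ for all users $v$ and active rounds $l$. We call such a pair $(v,l)$ a *request*. Its *witnesses* are the pairs $(s,j)$ with $l\le j<k$ and $(j-l)\Delta+dist(s,v)\le R_l$. The linear relaxation asks for probability distributions $x_0,\dots,x_{k-1}$ on $V$ with
$$\sum_{(s,j)\text{ a witness of }(v,l)}x_j(s)\ge1\qquad\text{for every request }(v,l).\tag{2}$$

If $c>1$, a witness is *near* when $dist(s,v)<c'R_l/2$. If $c=1$, no witness is near. All other witnesses are *far*. A request is *heavy* if its near witnesses have mass at least $\eta$, and *light* otherwise. The clustering of heavy requests below adapts the filtering of Lin and Vitter [15].

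> **Algorithm 1: Stretched Seeding**
> 1. If $A^{\rm peak}_{\rm OPT}\le W\Delta$, return an optimal schedule. Otherwise solve (2) for the least feasible integer $P>W\Delta$.
> 2. Draw $M$ samples from each $x_j$, list them in order of $j$, and seed $K_0$ of them per round.
> 3. Add cluster centers for the heavy requests.
> 4. For each light request $(v,l)$ with no far witness among the samples, add a seed at $v$.

*Proof of Theorem IV.1.* We take the steps in turn.

**Step 1.** For a target at most $W\Delta$, each request involves at most $W$ consecutive rounds. Dynamic programming over the last $W$ seeds therefore decides feasibility, and binary search finds the optimum if it is at most $W\Delta$.

Otherwise, the optimum is an integer for which (2) is feasible. Binary search finds $P$, and $W\Delta<P\le A^{\rm peak}_{\rm OPT}$. It suffices to ensure
$$D_i(v)\le R_i+(c-1)P\qquad\text{for all users }v\text{ and active rounds }i.\tag{3}$$
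Associate with round $i$ the round $l=\lceil i/\sigma\rceil\le i$. We have $l=0$ only when $i=0$. Hence $l$ is active and $R_l=R_i$. For $c>1$ we will use
$$2\sigma_0\Delta\le\eta P,\qquad c'R_i+\eta P\le R_i+(c-1)P.\tag{4}$$

**Step 2.** Suppose a sample from $x_j$ equals $s$, where $(s,j)$ is a far witness of $(v,l)$. If $c=1$, then $\sigma=1$, the sample is seeded in round $j$, and (3) holds.

If $c>1$, the sample is seeded in a round that is at least $\lfloor\sigma j\rfloor\ge i$ and less than $\sigma(j+1)<i+\sigma(j-l)+2\sigma$. With $d=dist(s,v)\ge c'R_i/2$, we get
$$D_i(v)\le\sigma_0(R_i-d)+d+2\sigma_0\Delta\le c'R_i+\eta P.$$
So (3) holds by (4).

**Step 3.** This step is needed only for $c>1$. Put $h=\lfloor\eta P/(2\Delta)\rfloor\ge1$, and split the rounds into blocks $\{0\},\{1,\dots,h\},\{h+1,\dots,2h\},\dots$. Within a block, $R_i$ has a common value $R$.

Consider the users $v$ for which $(v,\lceil i/\sigma\rceil)$ is heavy for some active $i$ in the block. Among them, choose a maximal set of centers at pairwise distances at least $c'R$. The near witnesses of different centers are disjoint. Their indices $j$ take at most $h+P/\Delta\le2P/\Delta$ values, so there are at most $2P/(\eta\Delta)$ centers.

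Seed these centers during the $h$ rounds after the block. This takes at most $\lceil8/\eta^2\rceil$ seeds per round. Each user under consideration is within $c'R$ of a center, so its delay is at most $2h\Delta+c'R\le\eta P+c'R$. Again (3) holds.

**Step 4.** A light request *fails* if none of its far witnesses is sampled. Under independent sampling, this has probability at most $e^{-M(1-\eta)}\le1/n$. We choose the samples deterministically so that failures are also spread out in time.

Put $w=\lfloor R_1/\Delta\rfloor+1$ and $\gamma=1+1/w$. Witnesses of a request $(v,l)$ have $j\le l+w$. Give the request weight $\gamma^l$ if $l\ge1$, and weight $w$ if $l=0$. Fix the samples in order, never increasing the conditional expected weight of failed requests. This expectation is a sum of explicit products and can be computed in polynomial time.

When the samples from $x_0,\dots,x_I$ have been fixed, requests with $l>I$ are still unaffected. Hence the conditional expected failed weight among requests with $l\le I$ is at most its initial value, which is at most
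$$w+\sum_{l=1}^I\gamma^l\le3w\gamma^I.$$
Taking $I=w$ shows that at most $3\gamma^w<9$ requests with $l=0$ fail. We seed their users in round $0$. Taking $I=l_0+2w$, for $l_0\ge1$, shows that at most $3w\gamma^{2w}<23w$ requests with $l_0\le l<l_0+w$ fail.

For a failed request $(v,l)$ with $l\ge1$, we seed $v$ in one of the $w$ rounds starting at $\lfloor\sigma l\rfloor$. Spreading each request evenly over its $w$ rounds puts load at most $23$ on every round. By integrality of bipartite matching, we can find an assignment with at most $23$ seeds per round. For each $i$ with $\lceil i/\sigma\rceil=l$, this gives $D_i(v)\le R_i$ if $c=1$, and $D_i(v)\le R_i+\sigma_0\Delta$ if $c>1$. Thus (3) holds in all cases.

The budget is at most $K_0+\lceil8/\eta^2\rceil+31$, which is as claimed for small $\eta$. ∎

### B. A Matching Lower Bound

A direct reduction would join each element to its sets by long paths. However, the interior nodes of those paths are users too. A node on a path to an unchosen set may be far from every chosen set, so it becomes staler than the element itself. Our network keeps every such node close to every set that contains the element.

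**Definition IV.2 (Simplex network).** Take a set system and integers $q,L\ge2$. For each element $u$, let $X_u$ consist of the nonnegative integer vectors $\phi$, indexed by the sets, such that
$$\sum_S\phi(S)\le q,\qquad\phi(S)=0\text{ whenever }u\notin S.$$
Join two distinct vectors of $X_u$ if they differ by at most one in every coordinate. The zero vector of $X_u$ is the *terminal* $o_u$.

The graphs $X_u$ are disjoint, except that for each set $S$ the copies of the vector $q\mathbf e_S$ are identified into one *port* $p_S$. Finally, replace every edge by a path of length $L$.

Assign to each node $s$ an *owner* $u$ whose subdivided graph $X_u$ contains it. Let $\phi_s$ be a vector of that graph within distance $L/2$ of $s$.

**Lemma IV.3.** *For a node $s$ and an element $u$:*

1. *If $u$ owns $s$ and $u\in S$, then $dist(s,p_S)\le qL+L/2$.*
2. *If $u$ does not own $s$, then $dist(s,o_u)\ge2qL-L/2-L\max_{S\ni u}\phi_s(S)$.*

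*Proof.* For the first claim, start at $\phi_s$. In each step, increase coordinate $S$ by one and decrease every other positive coordinate by one. This walk stays in $X_u$ and reaches $p_S$ in at most $q$ steps.

For the second claim, define a function on the graph before subdivision. It equals $\max_S\phi(S)$ on $X_u$, and $2q-\max_{S\ni u}\phi(S)$ on every other $X_{u'}$. Both expressions equal $q$ at the ports of $X_u$, so the function is well defined. It vanishes at $o_u$ and changes by at most one along each edge. It is therefore a lower bound on the distance from $o_u$. Multiply by $L$ and subtract $L/2$. ∎

**Theorem IV.4.** *Fix $c\in[1,2)$ and $0<\varepsilon<2/c-1$. Given an instance with $\Delta=A_0=1$ and a number $P$, it is NP-hard to distinguish between the following cases:*

- *$A^{\rm peak}_{\rm OPT}\le P$;*
- *every schedule with budget $K=(2/c-1-\varepsilon)\ln n$ has $A^{\rm peak}>cP$.*

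*Proof.* Choose a large constant $q$, then a sufficiently small $\eta\le\varepsilon/2$, and take an instance from Lemma III.2 with $\kappa$ large. Put
$$L=\Big\lceil\frac{c\kappa}{(2-c)q-3}\Big\rceil,\quad P=\kappa+(q+1)L,\quad I=q^2L,\quad T=I+2qL.$$
Then $2\le L\le\kappa$, and
$$cP\le(2q-1)L,\qquad qL=\big(1+O(1/q)\big)\frac{c\kappa}{2-c}.\tag{5}$$
Add an element that belongs to every set, which will make the network connected. Replace every element by $Q=\lceil2\Lambda T\rceil+1$ copies, and build the simplex network.

Each $X_u$ has at most $(m+1)^q$ vectors, so $n\le(N+1)QL(m+1)^{2q}$. The construction is polynomial. Since $\ln m\le\eta\Lambda$ and $\eta$ was chosen after $q$,
$$\ln n\le\Lambda+O(q\ln m)\le(1+1/q)\Lambda.\tag{6}$$

**Case 1: a yes-instance.** Seed the ports of a $\kappa$-cover cyclically. By Lemma IV.3, every delay is at most $\kappa-1+qL+L/2$. Hence $A^{\rm peak}\le P$ by (1).

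**Case 2: every cover has more than $(1-\eta)\kappa\Lambda$ sets.** Suppose a schedule with budget $K$ has peak at most $cP$. For each round $i<I$, define
$$\mathcal C_i=\{S:\ j-i<L\phi_s(S)\text{ for some }j\ge i\text{ and }s\in S_j\}.$$

We claim that each $\mathcal C_i$ is a cover. The schedule has at most $\lceil KT\rceil<Q$ seeds, so every element has a copy $u$ that owns no seed. Since $T-t_i\ge2qL$, (1) and (5) give $D_i(o_u)<(2q-1)L$. Thus some seed $s\in S_j$ with $j\ge i$ satisfies
$$j-i+dist(s,o_u)<(2q-1)L.$$
Lemma IV.3 now gives $j-i<L\phi_s(S)$ for some $S\ni u$, which proves the claim.

A seed $s$ puts a set $S$ into at most $L\phi_s(S)$ of the families $\mathcal C_i$. Its total contribution to $\sum_i|\mathcal C_i|$ is therefore at most $qL$, however it splits its coordinates. By (5) and (6), some family has size at most
$$\frac{qL\lceil KT\rceil}{I}\le\big(1+O(1/q)\big)\Big(1-\frac{\varepsilon c}{2-c}\Big)\kappa\Lambda+1\le(1-\varepsilon/2)\kappa\Lambda.$$
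This contradicts the assumption of Case 2. ∎

In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm with budget $o(\log n)$ has a constant ratio below two.

## V. Average AoI Minimization

By (1), the average AoI has a start-up term $\bar D_0$ and a recurring term $\sum_{i\ge1}\bar D_i$. We show that the recurring term requires two seeds per round and the start-up term requires four.

### A. Two and Four Seeds Suffice

**Theorem V.1.** *There are deterministic polynomial-time algorithms that achieve, on every instance,*

1. *$A^{\rm avg}\le A^{\rm avg}_{\rm OPT}+(A_0n+\Delta n^2)/T$ with budget two;*
2. *$A^{\rm avg}\le A^{\rm avg}_{\rm OPT}+2\Delta n^2/T$ with budget four.*

For a probability distribution $x$ on $V$, define
$$\psi(x)=\frac1n\sum_v\sum_{a\ge0}\Big(1-\sum_{j\ge0}x\big(B(v,a-j\Delta)\big)\Big)_+ .$$
Terms with $a\ge n-1$ vanish. The minimum $\psi^*$ is therefore less than $n$, and it can be found by linear programming.

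**Lemma V.2.** *Every schedule with one seed per round satisfies $\sum_{i\ge1}\bar D_i\ge k\psi^*-n^2$.*

*Proof.* Let $x$ be the empirical distribution of its $k$ seeds, and repeat the schedule cyclically. By a union bound, at most $k\sum_jx(B(v,a-j\Delta))$ rounds of one period have $D_i(v)\le a$. Summing over $a$ and averaging over $v$ shows that the mean delays over one period total at least $k\psi(x)$.

Each of these delays is less than $n$, and it equals $\hat D_i(v)$ when $i\le k-n$. Discarding round $0$ and the last $n-1$ rounds loses at most $n^2$. ∎

The next inequality, proved in Appendix B, explains why a second seed removes all rounding loss.

**Lemma V.3.** *If $0\le y_0\le y_1\le\dots\le1$ and some $y_j$ is positive, then*
$$\sum_{J\ge0}\prod_{j\le J}(1-y_j)^2\le\sum_{J\ge0}\Big(1-\sum_{j\le J}y_j\Big)_+ .$$

Draw two independent seeds per round from a minimizer $x$ of $\psi$. Then
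$$\Pr[D_i(v)>a]=\prod_{j\ge0}\big(1-x(B(v,a-j\Delta))\big)^2.$$
For each residue $b\in\{0,\dots,\Delta-1\}$, apply Lemma V.3 with $y_j=x(B(v,b+j\Delta))$. Summing over $b$ and averaging over $v$ yields
$$\mathbb E\bar D_i\le\psi^*.\tag{7}$$

For the start-up term, we adapt the rounding kernel of [14].

**Lemma V.4.** *In polynomial time one can find distributions for four independent seeds in each of the first $n$ rounds such that $\mathbb E\bar D_0$ is at most the value of $\bar D_0$ under any schedule with one seed per round.*

*Proof.* Try every first seed $s_0$, and put $b_v=\min\{dist(s_0,v),T-1\}$. The linear program has distributions $x_1,\dots,x_{2n}$ on $V$. Each user $v$ also has a probability distribution $\lambda$ over the following options:

- option $0$, with cost $b_v$;
- option $(s,j)$, with cost $j\Delta+dist(s,v)$, subject to $\lambda_{s,j}\le x_j(s)$.

Minimize the mean cost over users, and keep the best $s_0$. Rounds from $n$ onward cannot improve on the first seed, so this program relaxes the minimization of $\bar D_0$.

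Number the seed slots $\ell=1,\dots,4n$, four per round. Slot $1$ holds $s_0$. Slot $\ell\ge2$ draws from $\frac1\mu\sum_{j\le\mu}x_j$, where $\mu=\lceil\ell/2\rceil$.

Fix $v$ and an integer $0\le a<b_v$. Let $r=r(s,a)$ count the rounds $i\ge0$ with $i\Delta+dist(s,v)\le a$. Let $H_j(r)$ be the total coefficient of $x_j$ in the slots of the first $r$ rounds. Then $H_j(0)=0$, and for $r\ge1$,
$$H_j(r)=2\sum_{\mu=j}^{2r}\frac1\mu-\mathbf 1[j=1]\ge2\ln\frac{2r}j.$$
For $j=1$, this uses $\sum_{\mu\le z}1/\mu\ge\ln z+1/2$. Independence and Jensen's inequality give
$$\Pr[\hat D_0(v)>a]\le\exp\Big(-\sum_{s,j}\lambda_{s,j}H_j(r(s,a))\Big)\le\lambda_0+\sum_{s,j}\lambda_{s,j}e^{-H_j(r(s,a))}.$$

We always have $\hat D_0(v)\le b_v$, so it remains to sum over $a<b_v$. For each $s$, at most $dist(s,v)$ values of $a$ give $r=0$, and at most $\Delta$ values give any one positive $r$. Moreover,
$$\sum_{r\ge1}e^{-H_j(r)}\le\int_0^\infty\min\{1,(j/2r)^2\}\,dr=j.$$
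Hence $\mathbb E\hat D_0(v)\le\lambda_0b_v+\sum_{s,j}\lambda_{s,j}(dist(s,v)+j\Delta)$, which is the cost of $v$ in the program. ∎

*Proof of Theorem V.1.* For budget two, use the sampling behind (7) in every round. By (1) and Lemma V.2, the expected excess over the optimum is at most $(A_0\psi^*+\Delta n^2)/T$.

For budget four, use Lemma V.4 in the first $n$ rounds and the sampling behind (7) afterwards. The start-up term has no excess in expectation. Rounds $1,\dots,n-1$ contribute at most $n^2$ to $\sum_{i\ge1}\bar D_i$. By Lemma V.2, the expected excess is at most $2\Delta n^2/T$.

In both cases, the probabilities $\Pr[\hat D_i(v)>a]$ for $a<n$ are explicit products. The method of conditional expectations makes both algorithms deterministic. ∎

### B. Fewer Seeds Do Not Suffice

We first translate covering into mean delay. The elements of the set system now carry rational weights that sum to one and have a common denominator of polynomial size.

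**Lemma V.5.** *Fix $\eta>0$. From a weighted set system and an integer $L\ge1$, one can build, in time polynomial in the input size and $L$, a network with one node for each set and the following properties for $\Delta=1$.*

1. *Suppose one set node is seeded per round. If the weighted mean number of rounds from round $i$ until an element is covered is $\tau$, then $\bar D_i\le L+\tau+O(\eta L+1)$.*
2. *Suppose any $x$ sets leave weight at least $f(x)-\eta$ uncovered, where $f:[0,\infty)\to[0,1]$ is nonincreasing. Then every schedule with budget $K\le4$ satisfies, for $t_i\le T-2L$,*
$$\bar D_i\ge L+\int_0^Lf(Ka)\,da-O(\eta L+1).$$

*Proof.* Make copies of the elements in proportion to their weights, at least $8L/\eta$ copies in total. Join each copy to each of its sets by a path of length $L$. Join a root to each set by a path of length $2L$. Attach equally many leaves to each copy, enough that leaves form a fraction at least $1-\eta$ of all nodes.

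The diameter is at most $6L+2$, and a leaf is at distance $L+1$ from each set containing its element. This proves the first property.

For the second, let each copy own itself, its leaves, and the interiors of its paths. Rounds $i,\dots,i+2L-1$ contain at most $8L$ seeds. Discard the copies that own one of these seeds, which form a fraction at most $\eta$. Let $y$ be a leaf of a remaining copy.

Every such seed reaches $y$ through a set node containing its element, so $D_i(y)>L$. If $D_i(y)\le L+a$ for an integer $0\le a<L$, then a seed from rounds $i,\dots,i+a-1$ lies at distance less than $L$ from one of these set nodes. A node is that close to at most one set node, and these rounds contain at most $Ka+1$ seeds.

Thus a fraction at least $f(Ka+1)-2\eta$ of all leaves has $D_i>L+a$. Sum over $a$, and use $\sum_{a<L}f(Ka+1)\ge\int_0^Lf(Ka)\,da-1$. ∎

**Theorem V.6.** *Unless $\mathrm P=\mathrm{NP}$, the following hold for polynomial-time algorithms, even when $\Delta=1$ and $T=n^3$.*

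1. *For fixed $K\in[1,2)$ and $A_0=1$, no algorithm with budget $K$ has a constant ratio for $A^{\rm avg}$ below*
$$\rho(K)=\sup_{\zeta>0}\frac{\zeta+(1-e^{-K\zeta})/K}{\zeta+1/2}>1.$$
*In particular, $\rho(1)\ge(3-e^{-2})/2.5>1.145$.*
2. *For fixed $K\in[1,4)$, there is $\delta>0$ such that no algorithm with budget $K$ has ratio $1+\delta$ for $A^{\rm avg}$ when $A_0=T^2$.*

*Proof.* We reduce from Lemma III.3, choosing $\eta$ small after the other constants and taking $\kappa$ large. Since $n\ge L$, only an $O(\eta)$ fraction of the rounds has $t_i>T-2L$.

**Case 1: $A_0=1$.** By (1), $A^{\rm avg}=\frac1T\sum_i\bar D_i+O(1)$. Apply Lemma V.5 with equal weights and $L=\lceil\zeta\kappa\rceil$. On a yes-instance, cycling through a cover gives
$$A^{\rm avg}_{\rm OPT}\le(\zeta+1/2)\kappa+O(\eta L+1).$$
In the other case, take $f(x)=e^{-x/\kappa}$. Every schedule with budget $K$ has
$$A^{\rm avg}\ge\big(\zeta+(1-e^{-K\zeta})/K\big)\kappa-O(\eta L+1).$$
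Any ratio below $\rho(K)$ would separate the two cases for a suitable $\zeta$. Since $1/K>1/2$, a large $\zeta$ shows that $\rho(K)>1$.

**Case 2: $A_0=T^2$.** Now (1) gives $A^{\rm avg}/T=\bar D_0+O(1)$. We use the weighted union of [13]. Take $J$ disjoint copies of the set system, and spread weight $j^{-2}/Z$ evenly over copy $j$, where $Z=\sum_{j\le J}j^{-2}$. Apply Lemma V.5 with $L=J\kappa$.

On a yes-instance, covering the copies in order gives
$$\bar D_0\le L+\frac\kappa Z(\ln J+1)+O(\eta L+1).\tag{8}$$
In the other case we can take $f(x)=g(x/\kappa)/Z$, where
$$g(\xi)=\min\Big\{\sum_{j\le J}j^{-2}e^{-\beta_j}:\ \beta_j\ge0,\ \sum_j\beta_j\le\xi\Big\}.$$

Let $1\le\xi\le J$ and $y=\lceil\xi/2\rceil$. For $\beta\ge0$, the quantity $j^{-2}e^{-\beta}+\beta/y^2$ is at least $(1+2\ln(y/j))/y^2$ when $j\le y$, and at least $j^{-2}$ when $j>y$. Summing over $j$ and using Stirling's formula gives
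$$g(\xi)\ge\frac4y-\frac\xi{y^2}-O\Big(\frac{\ln(y+1)}{y^2}+\frac1J\Big)\ge\frac4\xi-O\Big(\frac{\ln(\xi+1)}{\xi^2}+\frac1J\Big).$$
Integrating over $[1,J]$ shows that every schedule with budget $K$ has
$$\bar D_0\ge L+\frac\kappa{KZ}\big(4\ln J-O(1)\big)-O(\eta L+1).\tag{9}$$
Because $K<4$, we can fix $J$, and then $\eta$, so that (9) exceeds (8) by at least $\kappa$. The bound (8) is $O(J\kappa)$, so the two cases differ by a factor $1+\Omega(1/J)$. ∎

On these same instances, Theorem V.1 gives ratio $1+O(1/n)$ with budget two in Case 1 and with budget four in Case 2, since every age is at least one. Both thresholds are therefore exact.

## VI. Concluding Remarks

We have determined how much extra seeding compensates for limited computation in the model of Li and Duan. For the peak AoI, the required budget falls as $(2/c-1)\ln n$ while the allowed ratio $c$ grows from one toward two. For the average AoI over long horizons, the required budget is two when the initial age is small relative to the horizon, and four when it is unrestricted.

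Three questions remain open here. We have not determined the best approximation ratios with one seed per round. At $c=2$, Theorem IV.1 gives budget $\varepsilon\ln n+O(1)$ for every $\varepsilon>0$, but we have no matching lower bound. Finally, the additive errors in Theorem V.1 leave the average AoI threshold for short horizons undetermined.

## Appendix

### A. Proof of Lemma III.2

We follow the reduction of Feige [9] and Moshkovitz [10], using two published results.

*Label cover* [11, Corollary 1.4]. An instance of size $z$ is a bipartite multigraph $(\mathcal A,\mathcal B,\mathcal E)$ with at most $z$ edges and an alphabet $\Sigma$ of size at most $z$. Each edge $e=(a,b)$ has a partial map $\pi_e$, and is satisfied if $\pi_e$ sends the label of $a$ to the label of $b$. It is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $(\log z)^{-3}$ can.

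*Anti-universal families* [16]. For fixed $p\ge2$, one can construct a family $\mathcal H$ of maps $\Sigma\to\{1,\dots,p\}$ of size at most $(p/(p-1))^\ell\ell^{O(\log\ell)}\log z$, in time polynomial in this bound and $z$, with the following property. Given at most $\ell$ distinct labels and one forbidden value for each, some map in $\mathcal H$ avoids all the forbidden values.

Put $p=\lceil3/\eta\rceil$, $\ell=\lceil\Gamma\ln z\rceil$ for a large constant $\Gamma$, and $\Lambda=\ell/(p-2)$. Replace each $a\in\mathcal A$ by $z\deg(a)$ clones, each with all the edges of $a$. Let $\kappa=z|\mathcal E|$ be the number of clones. A random edge now means a uniform edge at a uniform clone. The optimal satisfaction probability is unchanged, because selecting one random clone of each vertex preserves it in expectation.

The elements are the tuples $(e_1,\dots,e_p,h)$, where the edges $e_i=(a_i,b)$ share an endpoint $b$ and $h\in\mathcal H$. There is a set $(a,\alpha)$ for each clone $a$ and label $\alpha$. It contains the element if $a=a_i$ and $h(\pi_{e_i}(\alpha))=i$ for some $i$. Thus $m\le z^3$ and
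$$\ln N\le3p\ln z+\frac\ell{p-1}+o(\ln z).$$
For large $\Gamma$ and $z$, all the inequalities required in the lemma hold.

A labeling that satisfies every edge gives a cover by $\kappa$ sets: for each element, take $i$ to be the value of $h$ on the label of $b$. If some element belongs to no set, we can therefore reject the instance outright.

Conversely, suppose a cover has at most $(1-\eta)\kappa\Lambda$ sets, and let $\mathcal L(a)$ list its labels at clone $a$. Choose $b$ as the endpoint of a random edge, and then choose $p$ independent random edges conditioned on this endpoint. Each $a_i$ is uniform, so
$$\mathbb E\sum_i|\mathcal L(a_i)|\le p(1-3/p)\Lambda=\frac{p-3}{p-2}\,\ell.$$
By Markov's inequality, this sum is at most $\ell$ with probability at least $1/p$.

Whenever that happens, two of the projected lists $\pi_{e_i}(\mathcal L(a_i))$ intersect. Otherwise we could forbid the value $i$ on the $i$th projected list and obtain an uncovered element. By symmetry, with probability at least $p^{-3}$ the first two projected lists intersect and both lists have size at most $\ell$.

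Label each clone with a random member of its list. Independently, label each $b$ by choosing a random edge conditioned on $b$ and projecting a fresh random member of that edge's list. Use an arbitrary label whenever a choice is undefined. A random edge is satisfied with probability at least $p^{-3}\ell^{-2}$, which exceeds $(\log z)^{-3}$ for large $z$. ∎

### B. Proof of Lemma V.3

If some term exceeds $1/2$, let $y_r$ be the first one and lower all later terms to $y_r$. The left side does not decrease. The right side is unchanged, because its terms with $J>r$ are zero in both cases.

Let $F$ be continuous, with $F(0)=0$ and slope $y_j$ on $[j,j+1]$. It is convex and unbounded. Put $Q_j=\prod_{l<j}(1-y_l)^2\le e^{-2F(j)}$. We prove
$$\frac12+\sum_{j\ge1}Q_j\ \le\ \int_0^\infty e^{-2F}\ \le\ \int_0^\infty(1-F)_+\ \le\ \frac12+\sum_{j\ge1}(1-F(j))_+ ,\tag{10}$$
which gives the lemma.

The left side of (10) equals $\sum_{j\ge0}(Q_j+Q_{j+1})/2$. If $y=y_j\le1/2$, then
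$$\frac{Q_j+Q_{j+1}}2=Q_j\Big(1-y+\frac{y^2}2\Big)\le Q_j\Big(1-y+\frac{2y^2}3-\frac{y^3}3\Big)\le\int_j^{j+1}e^{-2F},$$
where the last step uses $e^{-u}\ge1-u+u^2/2-u^3/6$. If $r$ exists, then with $y=y_r$ the remaining terms sum to
$$Q_r\,\frac{1+(1-y)^2}{2y(2-y)}\le\frac{Q_r}{2y}\le\int_r^\infty e^{-2F}.$$
This proves the first inequality.

For the second, the function $g(u)=\max\{t:F(t)\le u\}$ is concave on $[0,\infty)$. The two integrals equal $\mathbb Eg(X)$ and $\mathbb Eg(U)$, where $X$ is exponential with rate two and $U$ is uniform on $[0,1]$. Both variables have mean $1/2$, and for $u\ge0$,
$$\mathbb E(X-u)_+=\tfrac12e^{-2u}\ge\tfrac12(1-u)_+^2=\mathbb E(U-u)_+ .$$
Thus $X$ dominates $U$ in the convex order, and $\mathbb Eg(X)\le\mathbb Eg(U)$.

The last inequality is the trapezoid bound, since $(1-F)_+$ is convex on each interval $[j,j+1]$. ∎
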